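# Model-Free Nonlinear Control via Expert Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free reinforcement learning (RL) is meant for systems that are too complicated to model. Its regret guarantees in continuous control, however, assume that the dynamics or the value functions have a simple known form. In this work, we show that it is enough to know the form of the optimal policy. We consider control-affine systems with a quadratic control cost, whose drift, input map, noise and state cost are unknown and need not belong to any known class. If the optimal policy lies in a known $p$-dimensional linear class, our algorithm has regret $\widetilde O(r\sqrt{DT})$ along a single trajectory. Here $D$ bounds the span of the optimal value function, and $r\le\binom{p+2}{2}$ depends only on the class. No mixing or excitation is assumed, and the dependence on $r$, $D$ and $T$ is optimal up to a logarithm.

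The same algorithm has $\widetilde O(\sqrt T)$ regret, given a stable policy, on every nonlinear system whose optimal state-action value function is quadratic, as it is in linear quadratic (LQ) control. For these systems we prove a computational-statistical gap: unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm comes within a constant factor of the optimal cost.

## 1 Introduction

A good controller is often much simpler than the system it controls. This is a main argument for *model-free* RL, and it suggests that the cost of learning should depend on the complexity of the controller alone. Existing theory does not support this suggestion. Its guarantees require a class that contains the dynamics or the value functions, and in general Markov decision processes (MDPs) a class that contains the optimal policy is provably insufficient.

Abbasi-Yadkori, Lazić and Szepesvári (2019) gave the first regret bound for model-free LQ control. Their algorithm, MFLQ, combines policy iteration with forced exploration, runs in polynomial time, and has regret $O(T^{2/3+\xi})$. It never estimates the dynamics, but its analysis assumes that they are linear. The authors ask whether their approach applies to other structured control problems. Behind this lies a more basic question: which part of the LQ structure does a model-free learner need?

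In this work, we show that the relevant structure is the quadratic *control cost*. In a continuous-time control-affine system, completing the square in the Bellman equation gives
$$
\lambda_\pi-\lambda^*=\mathbf E_{x\sim\mu_\pi}\|\pi(x)-\pi^*(x)\|^2 ,
$$
where $\lambda_\pi$ and $\mu_\pi$ are the average cost and stationary distribution of a policy $\pi$. The identity is classical. Its use for learning is that the value function does not appear, and the dynamics enter only through states that the learner itself visits. Every guess of $(\lambda^*,\pi^*)$ is therefore an expert that predicts the learner's own cost. Our algorithm follows the most optimistic expert until its prediction fails, and then removes all experts that predicted badly.

Our main contribution is a regret bound of $\widetilde O(r\sqrt{DT})$ when $\pi^*$ lies in a known linear class, together with a matching lower bound. To our knowledge, this is the first polynomial regret bound for nonlinear stochastic control whose only realizability assumption concerns the optimal policy. If the class approximates $\pi^*$ only to accuracy $\varepsilon$, the additional cost per unit of time is $O(r\varepsilon^2)$. We also determine, up to a logarithmic factor, how accurately the curvature in the action must be known.

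We then return to the setting of MFLQ, with discrete time, unbounded states and Gaussian noise. We drop linearity and keep only its consequence that $Q^*$ is quadratic. Our algorithm still has $\sqrt T$ regret with polynomial constants, but polynomial *time* becomes impossible unless $\mathrm{NP}=\mathrm{RP}$. A quadratic $Q^*$ thus accounts for the statistical efficiency of LQ control, but not for its computational efficiency.

### 1.1 Related work

For linear systems, Krauth et al. (2019) obtain $T^{2/3}$ regret with least-squares policy iteration, and Cassel and Koren (2021) obtain $\sqrt T$ regret with policy gradients. The minimax rate is attained by a model-based method (Simchowitz and Foster, 2020). We do not improve on the best rates for linear systems. For nonlinear systems, regret bounds are available when the dynamics lie in a known kernel or parametric class (e.g. Kakade et al., 2020; Li, 2026). Adaptive dynamic programming avoids modeling the drift, but relies on excitation and on approximating the value functions of all iterates (Vrabie and Lewis, 2009).

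Value-based guarantees assume linear value functions for all policies (Abbasi-Yadkori, Bartlett et al., 2019; Weisz et al., 2023), or a realizable $Q^*$ with further structure (Jiang et al., 2017; Du et al., 2021; He et al., 2024). The last two works cover bounded problems in which both $Q^*$ and $V^*$ are linear in known features. Theorem 3.2 is an unbounded counterpart of that case, and its new part is the stability argument. Kane et al. (2022) show that linear $Q^*$ and $V^*$ can be computationally hard, using features designed for the reduction. Our hard systems have the features, costs and noise of ordinary LQ control.

Realizability of the optimal policy does not prevent exponential sample complexity in general (Du et al., 2020), even with a simulator (Krishnamurthy et al., 2025). The closest positive result that we know is that of Xie et al. (2024). They read a policy as an implicit advantage function in KL-regularized episodic problems, with deterministic transitions and a coverability condition.

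Several of our tools are borrowed. Advantage functions in continuous time go back to Baird (1994), and their martingale characterization is developed by Jia and Zhou (2023). Optimistic elimination with an ellipsoid argument is the method of the OLIVE algorithm (Jiang et al., 2017). Our statistical lower bounds adapt arguments of Shamir (2013) and Singer and Vondrák (2015).

## 2 Preliminaries

Time is either continuous or discrete, and in discrete time all integrals over time are sums. An *interval* is a set $I=[s,t)$ with integers $0\le s<t\le T$. At time $t$ the agent observes a state $x_t\in\mathcal X$, chooses an action $a_t\in\mathbb R^d$, and observes the cost $c_t=c(x_t,a_t)$. Norms are Euclidean or spectral unless marked otherwise.

Let $\lambda^*$, $V^*$ and $\pi^*$ be the optimal average cost, value function and policy. Let $A^*\ge0$ be the optimal advantage function, so that $A^*(x,\pi^*(x))=0$. The Bellman optimality equation says that, however actions are chosen,
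$$
V^*(x_t)+\int_{[0,t)}\big(c_s-\lambda^*-A^*(x_s,a_s)\big)\,ds\quad\text{is a martingale.}\tag{1}
$$
In discrete time this means $A^*(x,a)=c(x,a)-\lambda^*+\mathbf E[V^*(x')\mid x,a]-V^*(x)$. We measure performance by
$$
\mathrm{Regret}_T=\int_{[0,T)}(c_t-\lambda^*)\,dt .
$$

### 2.1 Control-affine systems

Our first setting consists of three assumptions.

**A1 (Bounded span).** Actions lie in the unit ball, $c$ and $\lambda^*$ lie in $[0,5]$, and (1) holds with $\sup V^*-\inf V^*\le D$ for a known integer $D\ge1$.

**A2 (Curvature).** For all $x$ and $a$, $\ \big|A^*(x,a)-\|a-\pi^*(x)\|^2\big|\le\eta A^*(x,a)$.

**A3 (Policy class).** The agent knows features $\Psi:\mathcal X\to\mathbb R^{d\times p}$, a compact set $\Theta\subset\mathbb R^p$, and $\varepsilon\ge0$. The policies $\pi_\theta(x)=\Psi(x)\theta$, $\theta\in\Theta$, take values in the unit ball, and $\sup_x\|\pi^*(x)-\pi_{\theta^*}(x)\|\le\varepsilon$ for some $\theta^*\in\Theta$.

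A1 is the usual assumption of average-cost RL. It implies that every policy has expected total cost at least $T\lambda^*-D$. Let $r$ be the dimension of the space spanned by the constant function and the functions $(x,a)\mapsto\|a-\pi_\theta(x)\|^2-\|a\|^2$. These are quadratic in $\theta$, so $r\le\binom{p+2}{2}$.

A2 holds automatically in the main example. Consider a diffusion on $\mathbb R^n$ or a torus,
$$
dx_t=\big(f(x_t)+g(x_t)a_t\big)\,dt+\Sigma(x_t)\,dB_t,\qquad c(x,a)=q(x)+\|a\|^2 ,\tag{2}
$$
with unknown $f,g,\Sigma$ and $q\in[0,1]$. The noise may be degenerate or absent. Any known positive definite control cost takes this form after a change of action coordinates. Assume that the closed-loop equations have nonexplosive solutions, and that
$$
\lambda^*=\min_{a\in\mathbb R^d}\Big\{q+\|a\|^2+(f+ga)^\top\nabla V^*+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2V^*)\Big\}\tag{3}
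$$
has a $C^2$ solution of span at most $D$, whose minimizer $\pi^*=-\frac12g^\top\nabla V^*$ lies in the unit ball. On a torus with continuous coefficients, any classical solution satisfies such bounds after rescaling.

The expression in braces equals $\lambda^*+\|a-\pi^*(x)\|^2$. By Itô's formula, the process in (1) with $A^*(x,a)=\|a-\pi^*(x)\|^2$ is a local martingale. It is bounded on $[0,T]$, so it is a martingale. Hence **A1 and A2 hold with $\eta=0$**, whatever the coefficients are.

### 2.2 Quadratic systems

Our second setting is that of MFLQ with an arbitrary measurable transition map $F$. States lie in $\mathbb R^n$, actions lie in $\mathbb R^d$, $x_0=0$, and
$$
x_{t+1}=F(x_t,a_t)+w_{t+1},\qquad c(x,a)=x^\top Mx+a^\top Na .
$$
Here $M,N\succeq I$, and the $w_t$ are i.i.d. $\mathcal N(0,W)$ with unknown $W\preceq I$. Write $z=(x,a)$. For $I\preceq G\preceq\kappa I$, define $H_G$ by $x^\top H_Gx=\min_a z^\top Gz$. Then $I\preceq H_G\preceq\kappa I$.

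We call the system *$\kappa$-quadratic* if there is a matrix $I\preceq G^*\preceq\kappa I$ such that, with $H^*=H_{G^*}$,
$$
c(z)+F(z)^\top H^*F(z)=z^\top G^*z\quad\text{for all }z.\tag{4}
$$
This is the Bellman equation with $Q^*(z)=z^\top G^*z$, $V^*(x)=x^\top H^*x$ and $\lambda^*=\operatorname{tr}(H^*W)$. For linear $F$ it is the Riccati equation.

The agent knows $\kappa$ and is given a *stable* policy $\pi_0$. This means that for some unknown $I\preceq H_0\preceq\kappa I$,
$$
c(z)+F(z)^\top H_0F(z)\le x^\top H_0x\quad\text{whenever }z=(x,\pi_0(x)).\tag{5}
$$

## 3 Model-free control of nonlinear systems

Our algorithm, MFNC, is shown in Algorithm 1. Version v1 is for Section 2.1 and version v2 is for Section 2.2. Each expert $h\in\mathcal H$ recommends a policy $\pi_h$, promises an average cost $\lambda_h$, and has an observable prediction error $Z_I(h)$ on each interval $I$.

---

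**Algorithm 1: MFNC** (experts $\mathcal H$, dimension $r$, tolerance function $b\ge1$)

Set $\Lambda=14\sqrt r$ and $\mathcal H_1=\mathcal H$. For $i=1,2,\dots$, until time $T$:

1. *(Recovery, v2 only.)* Run $\pi_0$ until $\|x_t\|\le\rho$.
2. Choose $h_i\in\arg\min_{h\in\mathcal H_i}\lambda_h$.
3. *(Phase $i$.)* Run $\pi_{h_i}$. Stop at the first integer time at which some interval $I_i$ within this phase has $Z_i:=Z_{I_i}(h_i)>\Lambda\, b(|I_i|)$.
4. Set $\mathcal H_{i+1}=\{h\in\mathcal H_i:\ |Z_{I_i}(h)|\le2Z_i/\Lambda\}$.

---

Ties are broken lexicographically. If no expert remains, the agent acts arbitrarily. Let $\ell=\log(9\kappa rT^2/\delta)$, where $\delta\in(0,1)$ and we set $\kappa=1$ in v1.

In **v1**, the experts are pairs $h=(\lambda,\theta)\in[0,5]\times\Theta$, with $\pi_h=\pi_\theta$ and
$$
Z_I(h)=\int_I\big(c_t-\lambda-\|a_t-\pi_\theta(x_t)\|^2\big)dt,\qquad b(k)=34\sqrt{D(k+D)\ell}+100\sqrt r\,\varepsilon^2k .
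$$

In **v2**, the experts are pairs $h=(\lambda,G)$ with $\lambda\in[0,\kappa n]$ and $I\preceq G\preceq\kappa I$. The action $\pi_h(x)$ minimizes $z^\top Gz$. We set $r=(n+d)^2+1$, $R=400\kappa^{5/2}\sqrt{r\ell}$, $\rho=R/\sqrt{2\kappa}$, and
$$
Z_I(h)=\sum_{t\in I}\big(c_t-\lambda+x_{t+1}^\top H_Gx_{t+1}-z_t^\top Gz_t\big),\qquad b(k)=7\kappa^{3/2}R\sqrt{k\ell}.
$$

Our upper bounds are as follows. Throughout, $C$ denotes an absolute constant.

**Theorem 3.1.** *Assume A1–A3 with $\eta\le1/(50\sqrt r)$. With probability at least $1-\delta$, MFNCv1 satisfies*
$$
\mathrm{Regret}_T\le C\,r\,\ell\sqrt{DT}+C\,r\,\varepsilon^2T .
$$
*In particular, this holds for every system (2) as in Section 2.1 whose optimal policy satisfies A3.*

**Theorem 3.2.** *On every $\kappa$-quadratic system with a stable policy $\pi_0$, with probability at least $1-\delta$, MFNCv2 satisfies*
$$
\mathrm{Regret}_T\le C\kappa^4(n+d)^3\ell^{3/2}\sqrt T+C\kappa^9(n+d)^4\ell^2 .
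$$

The state dimension does not appear in Theorem 3.1, and MFNCv1 only needs to see $\Psi(x_t)$ and $c_t$. Three special cases for systems (2) illustrate its scope.

- If $\pi^*(x)=K\phi(x)$ for $m$ known features $\phi$, then $r\le1+md+\binom{m+1}2$.
- If $g$ is known and $V^*=\theta^\top\phi$, we may take $\Psi=-\frac12g^\top\nabla\phi$. This gives a regret bound for adaptive dynamic programming with an arbitrary unknown drift and no excitation.
- Suppose that $\pi^*$ depends on $k$ known coordinates ranging over a cube, and is analytic near that cube. Polynomials of degree $O(\log T)$ give $\varepsilon\le T^{-1/2}$ and $r=O(d\log^kT)$. For fixed $k$ and analyticity constants, the regret is $\widetilde O(d\sqrt{DT})$.

The next theorem shows that the rate in Theorem 3.1 and its condition on $\eta$ are both tight up to logarithmic factors.

**Theorem 3.3.** *(a) For all $d,D\ge1$ and $T\ge Cd^2D$, there is a family of systems (2) with $\varepsilon=0$ and $r=d+2$ on which every algorithm has worst-case expected regret at least $d\sqrt{DT}/512$.*

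*(b) For all $d\ge1$ and $0<\eta\le1/4$, there is a family of discrete-time problems satisfying A1–A3 with $D=1$, $\varepsilon=0$ and $r=d+1$, with the following property. If $T\le\frac14e^{\eta^2d/72}$, every algorithm has $\mathrm{Regret}_T\ge T$ with probability at least $1/2$ on some member of the family.*

Step 2 of MFNC is a nonconvex optimization problem, although it is solved only $O(r\ell)$ times. For quadratic systems, some intractable step is unavoidable.

**Theorem 3.4.** *For every $\beta>1$ there is a constant $\kappa$ with the following property. Consider $\kappa$-quadratic systems in which $M,N,W$ are identity matrices and $\pi_0=0$ is stable. Suppose that, for some polynomial $T=T(n,d)\ge n$, a randomized polynomial-time algorithm has total cost at most $\beta\lambda^*T$ with probability at least $2/3$ on every such system. Then $\mathrm{NP}=\mathrm{RP}$.*

In particular, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm has regret $\mathrm{poly}(n,d,\kappa)\,T^{1-\gamma}$ on quadratic systems for any $\gamma>0$.

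Both upper bounds follow the same plan. We show that the true expert $h^*$ is never eliminated, so that $\lambda_{h_i}\le\lambda^*$. The stopping rule then bounds the regret of a phase of length $k$ by roughly $\Lambda b(k)$. It remains to bound the number of phases, which we do first.

## 4 Expert elimination

Each phase ends with a test on which the chosen expert does worse than every survivor by a factor of order $\sqrt r$. In $r$ dimensions this cannot happen often.

**Lemma 4.1.** *Suppose that $Z_I(h)-Z_I(h^*)=\langle\varphi_I,\psi(h)\rangle$ for vectors $\varphi_I\in\mathbb R^r$ and a map $\psi:\mathcal H\to\mathbb R^r$ with compact range. Suppose that $S$ phases have been completed and $h^*\in\mathcal H_{S+1}$. If $|Z_{I_i}(h)-Z_{I_i}(h^*)|\le U$ for all $h\in\mathcal H$ and $i\le S$, where $U\ge1$, then $S\le2r\log(rU)$.*

*Proof.* Let $u_i=\Lambda\varphi_{I_i}/(4Z_i)$. Since $h^*$ survives step 4,
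$$
|\langle u_i,\psi(h)\rangle|\le1\ \text{ for }h\in\mathcal H_{i+1},\qquad\langle u_i,\psi(h_i)\rangle\ge\frac{\Lambda-2}{4}\ge3\sqrt r .\tag{6}
$$
Since $Z_i\ge\Lambda$, we also have $|\langle u_i,\psi(h)\rangle|\le U$ for all $h$.

We may assume that $\psi(\mathcal H)$ spans $\mathbb R^r$, since otherwise we can work in its span with a smaller $r$. Choose a basis from $\psi(\mathcal H)$ with the largest absolute determinant. By Cramer's rule, every $\psi(h)$ has coordinates in $[-1,1]$ in this basis. Using these coordinates for $\psi$ and the dual coordinates for $u_i$, we get $\|\psi(h)\|^2\le r$ and $\|u_i\|^2\le rU^2$.

Define $P_1=I/r$ and $P_{i+1}=(rP_i+u_iu_i^\top)/(r+1)$. By (6) and induction, $\psi(h)^\top P_i\psi(h)\le1$ for all $h\in\mathcal H_i$. Applying this to $h_i$ and using Cauchy–Schwarz gives $u_i^\top P_i^{-1}u_i\ge9r$. Therefore
$$
\frac{\det P_{i+1}}{\det P_i}=\Big(\frac r{r+1}\Big)^r\Big(1+\frac{u_i^\top P_i^{-1}u_i}{r}\Big)\ge\frac{10}{e}\ge e .
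$$
On the other hand, $\|P_i\|\le rU^2$ for all $i$. Thus $e^Sr^{-r}\le\det P_{S+1}\le(rU^2)^r$. ∎

## 5 Analysis of the MFNC algorithm

### 5.1 Proof of Theorem 3.1

Write $A_t^*=A^*(x_t,a_t)$, $h^*=(\lambda^*,\theta^*)$, and $b_0(k)=17\sqrt{D(k+D)\ell}$. The following lemma is the only place where the dynamics and $V^*$ enter.

**Lemma 5.1.** *With probability at least $1-\delta$, every interval $I$ satisfies*
$$
\Big|\int_I(c_t-\lambda^*-A_t^*)\,dt\Big|\le b_0(|I|).\tag{7}
$$

*Proof.* By A2, $A^*\le4/(1-\eta)\le5$, so the integrand has magnitude at most $10$. Split $I$ into $k=\lceil|I|/D\rceil$ blocks of length at most $D$. On each block, the martingale (1) changes by at most $11D$.

By Azuma's inequality, its change over $I$ has magnitude at most $11D\sqrt{2k\ell}$, except with probability $2e^{-\ell}$. The integral differs from this change by at most $D$. Now use $D^2k\le D(|I|+D)$ and a union bound over at most $T^2$ intervals. ∎

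Let $\mathcal E$ be the event of Lemma 5.1.

**Lemma 5.2.** *On $\mathcal E$, the expert $h^*$ is never eliminated.*

*Proof.* Let $\eta_0=1/(50\sqrt r)$ and $\zeta=2\varepsilon^2/\eta_0$, so that $b(k)=2b_0(k)+\zeta k$. By A3,
$$
\Big|\|a-\pi_{\theta^*}(x)\|^2-\|a-\pi^*(x)\|^2\Big|\le2\varepsilon\|a-\pi^*(x)\|+\varepsilon^2\le\eta_0\|a-\pi^*(x)\|^2+\zeta .
$$
Combining this with A2 and $3\eta_0\le1/\Lambda$ gives
$$
\big|A^*(x,a)-\|a-\pi_{\theta^*}(x)\|^2\big|\le A^*(x,a)/\Lambda+\zeta .\tag{8}
$$

Suppose that $h^*\in\mathcal H_i$, so that $\lambda_{h_i}\le\lambda^*$. During phase $i$ we have $a_t=\pi_{h_i}(x_t)$. Hence every interval $I$ in the phase satisfies
$$
Z_I(h_i)=\int_I(c_t-\lambda_{h_i})\,dt\ge\int_I(c_t-\lambda^*)\,dt .\tag{9}
$$
Let $k=|I_i|$. By (7) and (9), $\int_{I_i}A^*_t\,dt\le Z_i+b_0(k)$. By (7) and (8),
$$
|Z_{I_i}(h^*)|\le b_0(k)+\frac{Z_i+b_0(k)}{\Lambda}+\zeta k\le b(k)+\frac{Z_i}\Lambda\le\frac{2Z_i}{\Lambda}.
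$$
Thus $h^*\in\mathcal H_{i+1}$. ∎

We now apply Lemma 4.1. The difference $Z_I(h)-Z_I(h^*)$ is the integral of
$$
\lambda^*-\lambda+\|a-\pi_{\theta^*}(x)\|^2-\|a-\pi_\theta(x)\|^2
$$
along the trajectory. This function has magnitude at most $9$, and it lies in the $r$-dimensional space of Section 2.1. Let $\psi(h)$ be its coordinates in a basis of that space, and let $\varphi_I$ collect the integrals of the basis functions. With $U=9T$, the lemma shows that on $\mathcal E$ there are at most $S'=3r\ell$ phases, including an unfinished one.

Let $T_i$ be the length of phase $i$. The phase without its last unit of time did not trigger the stopping rule. By (9), the regret of the phase is at most $\Lambda b(T_i)+5$. Summing and using Cauchy–Schwarz,
$$
\mathrm{Regret}_T\le476\sqrt{rD\ell}\,\sqrt{S'(T+S'D)}+1400\,r\varepsilon^2T+5S' .
$$
This gives the theorem if $S'D\le T$. Otherwise, $\mathrm{Regret}_T\le5T\le5\sqrt{S'DT}$. ∎

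### 5.2 Proof of Theorem 3.2

An optimistic expert may recommend an unstable policy. We first show that the stopping rule detects this before the state becomes large.

**Lemma 5.3.** *Whenever MFNCv2 takes an action within a phase, $\|x_t\|\le R$ and $\|z_t\|^2\le\kappa R^2$.*

*Proof.* Let $(\lambda,G)$ be the current expert. Our parameters satisfy $\rho^2=200\kappa^{3/2}R\sqrt{r\ell}$ and $\Lambda b(1)=98\kappa^{3/2}R\sqrt{r\ell}$, so $\lambda+\Lambda b(1)\le\rho^2$.

Within the phase, $z_u^\top Gz_u=x_u^\top H_Gx_u$. Hence the error on an interval telescopes:
$$
Z_{[s,t)}(h_i)=\sum_{u=s}^{t-1}(c_u-\lambda)+x_t^\top H_Gx_t-x_s^\top H_Gx_s .\tag{10}
$$
Let $s\le t$ be the last time in the phase with $\|x_s\|\le\rho$. It exists by the recovery step. If $s=t$, then $\|x_t\|\le R$.

If $s<t$, then (10) is at most $\Lambda b(1)(t-s)$, because the phase has not stopped. Since $c_u>\rho^2$ for $s<u<t$,
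$$
\|x_t\|^2\le\kappa\rho^2+\sum_{u=s}^{t-1}(\rho^2-c_u)\le(\kappa+1)\rho^2\le R^2 .
$$
Finally, $\|z_t\|^2\le z_t^\top Gz_t=x_t^\top H_Gx_t\le\kappa R^2$. ∎

**The true expert survives.** Let $h^*=(\lambda^*,G^*)$. By (4),
$$
Z_I(h^*)=\sum_{t\in I}2F(z_t)^\top H^*w_{t+1}+\sum_{t\in I}\big(w_{t+1}^\top H^*w_{t+1}-\operatorname{tr}(H^*W)\big).
$$
Fix an interval of length $k$. If $\|z_t\|^2\le\kappa R^2$, then (4) gives $\|H^*F(z_t)\|^2\le\kappa^3R^2$. Multiply the terms of the first sum by the indicators of these events. The resulting terms are conditionally centered Gaussians, so their sum has magnitude at most $2\kappa^{3/2}R\sqrt{2k\ell}$, except with probability $2e^{-\ell}$. By Lemma 5.3, the indicators equal one within phases.

For the second sum we use the bound of Laurent and Massart (2000): for $J\succeq0$ and a standard Gaussian vector $\xi$, we have $|\xi^\top J\xi-\operatorname{tr}J|\le2\|J\|_F\sqrt\ell+2\|J\|\ell$, except with probability $2e^{-\ell}$. This bounds the second sum by $2\kappa\sqrt{nk\ell}+2\kappa\ell$. Also, $\|w_t\|^2\le2n\ell$ except with probability $2ne^{-\ell}$.

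By a union bound, with probability at least $1-\delta$ all $w_t$ satisfy this inequality, and $|Z_I(h^*)|\le b(|I|)$ on all intervals within phases. We work on this event. Since $b(|I_i|)<Z_i/\Lambda$, the expert $h^*$ is never eliminated.

**Number of phases.** After an action within a phase, (4) gives $\|F(z_t)\|\le\kappa R$, so $\|x_{t+1}\|\le2\kappa R$. The error $Z_I(h)$ is affine in $(\lambda,G,H_G)$, which has at most $r$ free entries. Lemma 4.1 applies with $U=6\kappa^3R^2T$. Thus there are at most $S'=Cr\ell$ iterations of the algorithm.

**Cost of a recovery.** Let $v_t=(x_t^\top H_0x_t)^{1/2}$. While $\pi_0$ is run, (5) gives $c_t\le v_t^2$ and
$$
v_{t+1}\le\Big(1-\frac1{2\kappa}\Big)v_t+\sqrt{2\kappa n\ell}\le\Big(1-\frac1{4\kappa}\Big)v_t ,
$$
where we used $v_t>\rho\ge4\kappa\sqrt{2\kappa n\ell}$. A recovery starts with $v_t^2\le4\kappa^3R^2$, so it costs at most $16\kappa^4R^2$.

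**Cost of a phase.** Apply (10) to phase $i$ without its last step, and use $\lambda_{h_i}\le\lambda^*$. The regret of this part is at most $\Lambda b(T_i)+\kappa\rho^2$. The last step costs at most $\kappa^2R^2$ by (4). Altogether,
$$
\mathrm{Regret}_T\le7\Lambda\kappa^{3/2}R\sqrt{\ell S'T}+18S'\kappa^4R^2 .
$$
Substituting $\Lambda$, $R$ and $S'$ proves the theorem. ∎

## 6 Computational hardness

In this section we prove Theorem 3.4. We reduce from the following problem, whose hardness is derived from Smooth Label Cover in Appendix B.1.

**Lemma 6.1.** *Given a rational basis of a subspace $L\subseteq\mathbb R^m$, where $m$ is a perfect square, it is NP-hard to distinguish the following cases.*

- *YES: $L$ contains a vector $y\in\{\pm1\}^m$.*
- *NO: every $u\in L$ with $\|u\|_\infty\le1$ has $\|u\|\le\sqrt m/16$.*

From a YES instance we build a quadratic system whose optimal policy encodes $y$. The system can be simulated without knowing $y$, until the agent takes an action that rules out the NO case.

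### 6.1 The value function

Fix a rational $\alpha\in[1,2)$, to be chosen later. Let $\nu=1+3\alpha^2/4<4$ and $\mu=\alpha^2/\nu<1$.

State coordinates are indexed by triples $s=(j,k,\sigma)\in[m]^2\times\{\pm1\}$, so $n=2m^2$. An action consists of one block $a_s\in\mathbb R^m$ for each $s$, so $d=nm$. Let $\hat y=y/\sqrt m$ and $\chi_s=(y_j+\sigma y_k)/2\in\{0,\pm1\}$. Define a diagonal matrix $H^*$ by
$$
H^*_{ss}=1+\alpha^2-\frac{\alpha^2}2\chi_s^2=\nu-\frac{\alpha^2}4\sigma y_jy_k .\tag{11}
$$
Its trace is $n\nu$. Define also
$$
E(z)=\alpha^2\|x\|^2+\|a\|^2,\qquad P(z)=E(z)-2\alpha\sum_sx_s\chi_s\langle a_s,\hat y\rangle .
$$
Then $0\le P(z)\le(1+\alpha^2)\|z\|^2$, and completing the square gives
$$
\|z\|^2+P(z)=x^\top H^*x+2\sum_s\big\|a_s-\tfrac\alpha2x_s\chi_s\hat y\big\|^2 .
$$
Consequently, any map $F$ with
$$
F(z)^\top H^*F(z)=P(z)\tag{12}
$$
satisfies (4) with $I\preceq G^*\preceq6I$, and has $\lambda^*=n\nu<4n$.

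### 6.2 The dynamics

For $v\in\mathbb R^m$, let $\gamma(v)$ be the lexicographically first minimizer of $\|\cdot\|_1$ on $v/\sqrt m+L^\perp$. For rational $v$ it is computable in polynomial time. Since $y\in L$, and by linear programming duality,
$$
\langle\gamma(v),y\rangle=\langle v,\hat y\rangle,\qquad\|\gamma(v)\|_1=\max_{u\in L,\ \|u\|_\infty\le1}\frac{\langle v,u\rangle}{\sqrt m}.\tag{13}
$$
Call an action *blind* if $\|\gamma(a_s)\|_1\le\|a_s\|/16$ for all $s$. This can be checked in polynomial time from $L$ alone. In a NO instance, every action is blind by the second identity in (13).

For a blind action, define the $m\times m$ matrix
$$
\Gamma=-\alpha\sum_{s=(j,k,\sigma)}x_s\,(e_j+\sigma e_k)\,\gamma(a_s)^\top ,
$$
where $e_j$ is the $j$th standard basis vector. By (13), $P(z)=E(z)+y^\top\Gamma y$. The entries of $\Gamma$ satisfy
$$
|\Gamma|:=\sum_{j,k}|\Gamma_{jk}|\le\frac{2\alpha}{16}\sum_s|x_s|\,\|a_s\|\le\frac{E(z)}{16}.
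$$

The diagonal of $H^*$ stores all products $y_jy_k$. We can therefore produce the term $y^\top\Gamma y$ without knowing $y$, by shifting energy between state coordinates. Let $F_s\ge0$ be given by
$$
F_{(j,k,\sigma)}(z)^2=\frac1n\Big(\frac{E(z)}\nu-\frac{4|\Gamma|}{\alpha^2}\Big)+\frac4{\alpha^2}\max\{-\sigma\Gamma_{jk},0\}.\tag{14}
$$
The first term is nonnegative because $\nu<4$ and $\alpha\ge1$. From (14),
$$
\|F(z)\|^2=\frac{E(z)}{\nu},\qquad\sum_{\sigma}\sigma F_{(j,k,\sigma)}(z)^2=-\frac4{\alpha^2}\Gamma_{jk}.\tag{15}
$$
Together with (11), this gives $F^\top H^*F=E(z)+y^\top\Gamma y$, which is (12). For an action that is not blind, set $F_s(z)=\sqrt{P(z)/(n\nu)}$ for all $s$. Then (12) holds as well.

The zero action is blind, and $\|F(x,0)\|^2=\mu\|x\|^2$. Thus $\pi_0=0$ satisfies (5) with $H_0=I/(1-\mu)$. The system meets all requirements of the theorem with $\kappa=\max\{6,1/(1-\mu)\}$.

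### 6.3 The reduction

We first show that blind actions are expensive. By (15), they give $\|F(z)\|^2\ge\mu\|x\|^2$. For a constant $\tau\in(0,1)$,
$$
\|F+w\|^2\ge(1-\tau)\|F\|^2+\|w\|^2-\xi^2/\tau ,
$$
where $\xi\sim\mathcal N(0,1)$ is the component of $w$ along $F$. Except with probability $Te^{-\Omega(n)}=o(1)$, we have $\|w\|^2\ge(1-\tau/2)n$ and $\xi^2\le\tau^2n/2$ at all steps. In that case, every blind action leads to
$$
\|x_{t+1}\|^2\ge(1-\tau)\big(\mu\|x_t\|^2+n\big).
$$

Since $\mu\to1$ as $\alpha\to2$, we can choose $\alpha$ and $\tau$, depending only on $\beta$, so that the fixed point of this recursion exceeds $5\beta n$. If all actions are blind, then $c_t\ge5\beta n$ after a constant number of steps. For large $n$, the total cost then exceeds $4\beta nT>\beta\lambda^*T$. Hence an algorithm as in Theorem 3.4 takes a non-blind action with probability at least $2/3-o(1)$.

Now, given any instance $L$, run the algorithm within its time bound on the dynamics (14), which depend only on $L$. Accept as soon as it takes a non-blind action. A NO instance is never accepted. On a YES instance, the simulation agrees with the system above until the first non-blind action, so we accept with probability at least $2/3-o(1)$. Finite precision changes this probability by $o(1)$ (Appendix B.2). By Lemma 6.1, $\mathrm{NP}=\mathrm{RP}$. ∎

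## 7 Discussion

We have shown that a control-affine system with a quadratic control cost can be controlled with $\sqrt T$ regret, at a price set by the policy class and the span of the value function. Neither the dynamics nor the value function needs to be representable. The hardness result shows that MFLQ depends on more than a quadratic $Q^*$: it uses the fact that every stable linear policy has a quadratic $Q$-function. In our hard systems, the $Q$-function of $\pi_0$ is quadratic on blind actions and is minimized there by $\pi_0$, so the initial policy appears optimal.

Several questions remain open. Our bound is optimal in terms of $r$, but in terms of $p$ the upper and lower bounds are of order $p^2$ and $p$. Theorem 3.1 assumes a bounded span, and known bounds $D$ and $\varepsilon$. Finally, our hard systems are discontinuous and not control-affine. We have not determined whether the guarantee of Theorem 3.1 can be attained in polynomial time for diffusions.

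## A Statistical lower bounds

### A.1 Proof of Theorem 3.3(a)

Let $\Delta^2=\frac1{32}\sqrt{D/T}$ and $\theta\in\{\pm\Delta\}^d$. Since $T\ge Cd^2D$, the norm $\|\theta\|$ is at most a small absolute constant. Consider the following system on the circle, started at $x_0=0$:
$$
dx_t=\frac4D\langle\theta,a_t\rangle\,dt+\frac{dB_t}{\sqrt D},\qquad q(x)=\frac12+\frac14\cos x+\|\theta\|^2\sin^2x .
$$
The cost is the same for all $\theta$. Equation (3) holds with $\lambda^*=1/2$, $V^*(x)=\frac D2\cos x$ and $\pi^*(x)=\theta\sin x$. With $\Psi(x)=(\sin x)I$ and $\Theta$ the unit ball, we have $r=d+2$. Since $x_0$ maximizes $V^*$, (1) gives
$$
\mathbf E_\theta\,\mathrm{Regret}_T\ge\sum_{j=1}^d\mathbf E_\theta X_j^\theta,\qquad X_j^\theta=\int_0^T(a_{t,j}-\theta_j\sin x_t)^2\,dt .
$$

Itô's formula for $\cos2x_t$ gives
$$
\int_0^T\cos2x_t\,dt=\frac D2(1-\cos2x_T)-D\int_0^T\sin2x_t\,dx_t .
$$
The expected magnitude of the right side is at most $D+4\|\theta\|T+\sqrt{DT}\le T/8$. By Markov's inequality, the event $\Omega=\{\int_0^T\sin^2x_t\,dt\ge T/4\}$ has probability at least $3/4$.

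Let $\theta'$ be $\theta$ with coordinate $j$ flipped. We claim that
$$
\mathbf E_\theta X_j^\theta+\mathbf E_{\theta'}X_j^{\theta'}\ge\Delta^2T/8 .\tag{16}
$$
We may assume that $\mathbf E_\theta X_j^\theta\le\Delta^2T$, which implies $\mathbf E_\theta\int_0^Ta_{t,j}^2\,dt\le4\Delta^2T$. By Girsanov's theorem,
$$
\mathrm{KL}(\mathbf P_\theta\,\|\,\mathbf P_{\theta'})=\frac{32\Delta^2}{D}\,\mathbf E_\theta\int_0^Ta_{t,j}^2\,dt\le\frac18 .
$$
By Pinsker's inequality, the total variation distance is at most $1/4$.

On $\Omega$ we have $X_j^\theta+X_j^{\theta'}\ge2\Delta^2\int_0^T\sin^2x_t\,dt\ge\Delta^2T/2$. Therefore
$$
\mathbf P_\theta\big(X_j^\theta\ge\Delta^2T/4\big)+\mathbf P_{\theta'}\big(X_j^{\theta'}\ge\Delta^2T/4\big)\ge\tfrac34-\tfrac14,
$$
which proves (16). Summing over $j$ and averaging over $\theta$ gives expected regret at least $d\Delta^2T/16=d\sqrt{DT}/512$. ∎

### A.2 Proof of Theorem 3.3(b)

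Let $\theta$ be a unit vector in $\mathbb R^d$. The state is the list of past actions, and playing $a$ in state $x$ leads to the list $x'=(x,a)$. Write $s=\langle a,\theta\rangle$. Define $V^*=0$ on the empty list, and
$$
V^*(x')=\begin{cases}-2s+V^*(x)(2s-s^2)&\text{if }|s|\le\eta/6,\\0&\text{otherwise.}\end{cases}
$$
By induction, $|V^*|\le\eta/2$. Set $\lambda^*=\eta$ and
$$
A^*(x,a)=(a-\theta)^\top\big(I-V^*(x)\,\theta\theta^\top\big)(a-\theta),\qquad c(x,a)=\lambda^*+V^*(x)+A^*(x,a)-V^*(x').
$$
Then (1) holds and $\pi^*\equiv\theta$. A2 holds because $A^*$ is within a factor $1\pm\eta/2$ of $\|a-\theta\|^2$. A3 holds with $\Psi=I$ and $\Theta$ the unit ball, which gives $r=d+1$.

If $|s|\le\eta/6$, expanding the definition gives $c(x,a)=\lambda^*+1+\|a\|^2$. Otherwise, $0\le c(x,a)\le4+7\eta/2\le5$. So A1 holds with $D=1$.

Run the algorithm on the costs $\eta+1+\|a\|^2$, which do not depend on $\theta$, and then draw $\theta$ uniformly from the sphere. By the spherical cap bound, all $T$ actions have $|s|\le\eta/6$ with probability at least $1-2Te^{-\eta^2d/72}\ge1/2$. On this event, the run coincides with the run on the true problem, and every step adds at least $1$ to the regret. Hence some fixed $\theta$ has the stated property. ∎

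## B Details of the reduction

### B.1 Proof of Lemma 6.1

An instance of Smooth Label Cover consists of a regular graph, a label set $[k]$, and maps $\pi_{ev}:[k]\to[k']$ for each edge $e$ and endpoint $v$. A labeling satisfies $e=(v,w)$ if the two labels have the same image under $\pi_{ev}$ and $\pi_{ew}$. We use the following result of Guruswami et al. (2012), as stated by Briët et al. (2015, Theorem 2.1).

**Theorem B.1.** *For every $\zeta>0$ there are constants $k,k'$ such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\zeta$ fraction. This holds for instances in which, for every vertex $v$ and labels $i\ne j$, a uniformly random edge $e$ at $v$ has $\pi_{ev}(i)=\pi_{ev}(j)$ with probability at most $\zeta$.*

Take $\zeta=1/512$. For $\omega\in\mathbb R^k$, let $\pi_{ev}\omega\in\mathbb R^{k'}$ be obtained by summing $\omega$ over the preimages of $\pi_{ev}$. As in the two cited works, consider the linear space of families $(\omega_v)$ with $\pi_{ev}\omega_v=\pi_{ew}\omega_w$ for every edge $e=(v,w)$. Let $L$ be its image under the map
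$$
u_{v,\varsigma}=\langle\varsigma,\omega_v\rangle,\qquad\varsigma\in\{\pm1\}^k .
$$
If a labeling satisfies all edges, taking each $\omega_v$ to be the basis vector of its label gives a sign vector in $L$.

Conversely, let $u\in L$ with $\|u\|_\infty\le1$. Then $\|\omega_v\|_1\le1$ for all $v$, and $\|u\|^2/m=\mathbf E_v\|\omega_v\|^2$. Label the vertices independently, giving $v$ the label $i$ with probability at least $|\omega_v(i)|$. An edge $e=(v,w)$ is then satisfied with probability at least
$$
\big\langle\pi_{ev}|\omega_v|,\ \pi_{ew}|\omega_w|\big\rangle\ge\|\pi_{ev}\omega_v\|^2 ,
$$
because both vectors on the left dominate $|\pi_{ev}\omega_v|$ entrywise.

Expanding the square and using smoothness, the average of $\|\pi_{ev}\omega_v\|^2$ over the edges at $v$ is at least $\|\omega_v\|^2-\zeta$. By regularity, some labeling satisfies at least a fraction $\|u\|^2/m-\zeta$ of the edges. In the NO case this forces $\|u\|^2/m\le2\zeta=1/256$. Repeating each coordinate $m$ times makes the dimension a perfect square and preserves both cases. ∎

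### B.2 Finite precision

A polynomial-time algorithm reads each state truncated to polynomially many binary digits, and outputs rational actions of polynomial length. Under blind actions, $\|F(z)\|\le\|x\|+\|a\|$. Hence, except with probability $o(1)$, all states before the first non-blind action have norm at most $2^{\mathrm{poly}(n)}$.

On this set, for a fixed blind action, the right side of (14) is $2^{\mathrm{poly}(n)}$-Lipschitz in $x$. A simulator that keeps $k$ binary digits of the state can therefore compute $F$ with error at most $2^{\mathrm{poly}(n)-k/2}$.

The total variation distance between two Gaussians with identity covariance is at most the distance between their means. Also, the first $k$ digits of a Gaussian can be sampled in polynomial time with exponentially small error in total variation. Choose $k$ to be a large enough polynomial and couple the two processes step by step. Then the simulated and true truncated trajectories agree until the first non-blind action with probability $1-o(1)$. The test for blindness is exact, so NO instances are still never accepted.
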